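\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\circled}[1]{\textcircled{\scriptsize #1}}

\title{Training Balanced Linear Networks on Whitened Data:\\
A Determinant Separates Bounded from Exponential Time in the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the training time of a linear network grows with its depth, for gradient flow on whitened data from a balanced initialization. Fix the target matrix $Z$, the smallest width $r$, and the initial end-to-end matrix $W_0=U_0S_0V_0^\top$ of rank $r$, and let the depth $N$ grow. For almost every $W_0$ with $\det(U_0^\top ZV_0)\ge0$, the time needed to reach any given accuracy converges to a finite limit. For every $W_0$ with $\det(U_0^\top ZV_0)<0$, the time needed to reach a small error is at least exponential in $N$. We also compute the exact exponent for almost every such $W_0$, provided that the $r+1$ leading singular values of $Z$ are distinct and the input or output dimension exceeds $r$. Under a rotation-invariant initialization with a density, the two outcomes are equally likely if $\rank Z\ge r$, and the first is almost sure otherwise. At large depth, these results answer Eftekhari's question of what the stable set and the non-local complexity of training are when no layer has a single neuron.
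\end{abstract}

\section{Introduction and Overview}

Let the columns of $X\in\R^{d_x\times m}$ and $Y\in\R^{d_y\times m}$ be training inputs and labels. A linear network of depth $N$ has weights $W_j\in\R^{d_j\times d_{j-1}}$, with $d_0=d_x$ and $d_N=d_y$, and it multiplies its input by $W=W_N\cdots W_1$. If the data are whitened, meaning $XX^\top=m\,\Id$, then $\frac1{2m}\|Y-WX\|_F^2$ differs by a constant from
\begin{equation}
L(W):=\tfrac12\|Z-W\|_F^2,\qquad Z:=YX^\top/m .
\end{equation}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Z$, continued by zeros, and let $r:=\min_{0\le j\le N}d_j$. The least loss available to the network is $L_*:=\frac12\sum_{i>r}\sigma_i^2$.

We train by gradient flow on $L_N(W_1,\dots,W_N):=L(W_N\cdots W_1)$. The initialization is \emph{balanced} if $W_{j+1}^\top W_{j+1}=W_jW_j^\top$ for all $j<N$. The end-to-end matrix then obeys \cite{ACH}
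\begin{equation}\label{eq:flow}
\dot W=\A_W(Z-W),\qquad \A_W(\Xi):=\sum_{j=1}^N(WW^\top)^{\frac{N-j}N}\,\Xi\,(W^\top W)^{\frac{j-1}N}.
\end{equation}
This flow exists for all $t\ge0$ and preserves rank \cite{BRTW}. A rank-$r$ matrix has balanced factorizations at every depth, so networks of different depths can start from the same predictor.

\begin{assumption}\label{as}
Throughout the paper, the data are whitened, $N\ge3$, and the initialization is balanced. Its end-to-end matrix has rank $r$ and thin SVD $W_0=U_0S_0V_0^\top$. As $N$ varies, $Z$, $r$ and $W_0$ stay fixed. The hidden widths are otherwise arbitrary.
\end{assumption}

``Almost every $W_0$'' refers to volume on the manifold of rank-$r$ matrices. We study the training time
\[
T_N(\epsilon):=\inf\{t\ge0:L(W(t))\le L_*+\epsilon\},
\]
and we show that its dependence on $N$ is decided by the sign of
\begin{equation}
\Delta(W_0):=\det(U_0^\top ZV_0).
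\end{equation}

Our starting point is the work of Eftekhari \cite{Eft}. For $r=1$, it gives a stable set of initializations, positively correlated with the target, from which training converges at a linear rate without being lazy. It leaves $r>1$ open for want of a natural stable set, and suggests that deflation might reduce the general case to $r=1$. Chen, Lin and Zhang \cite{CLZ} extended the analysis of $r=1$ to arbitrary balanced initializations and restated the open problem. Under Assumption~\ref{as}, our contributions are as follows.

\begin{itemize}
\item Section~\ref{sec:split} splits the flow of a very deep network into a fast and a slow part. Theorem~\ref{thm:core} finds the outcome of the fast part, an infinite-depth flow on $r\times r$ matrices, for every target and almost every starting point.

\item Theorem~\ref{thm:fast} in Section~\ref{sec:fast} shows that $T_N(\epsilon)$ has a finite limit as $N\to\infty$, for every $Z$, every $r$, and almost every $W_0$ with $\Delta(W_0)\ge0$. If $\sigma_r>\sigma_{r+1}$, convergence is linear, uniformly over all large depths. For almost every $W_0$ with $\Delta(W_0)>0$, gradient descent reaches any fixed accuracy in $O(N^3)$ steps.

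\item Theorem~\ref{thm:lower} in Section~\ref{sec:slow} shows that this set of initializations cannot be enlarged. For every $W_0$ with $\Delta(W_0)<0$ and every $\epsilon<\sigma_r^2/2$, the time $T_N(\epsilon)$ is at least exponential in $N$.

\item Theorem~\ref{thm:exact} computes $\lim\frac1N\log T_N(\epsilon)$ for almost every such $W_0$, when $\sigma_1>\cdots>\sigma_{r+1}$ and $\max(d_x,d_y)>r$. The exponent comes from a one-neuron network with a deflated target. If in addition $r=\min(d_x,d_y)$, then
\[
T_N(\epsilon)=\big(1-\mu^2/\sigma_r^2\big)^{-N/2+o(N)},\qquad \mu:=\sigma_{\min}(U_0^\top ZV_0).
\]
\end{itemize}

For a matrix $B$, we write $\|B\|$ for the spectral norm, $\sigma_i(B)$ for the singular values, and $B_{[k]}$ for the best approximation of rank at most $k$. We set $\wh B:=\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$ and, for square $B$, $B^\pm:=\frac12(B\pm B^\top)$.

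\section{Fast and Slow Parts of Gradient Flow}\label{sec:split}

All $N$ layers act on $W$ within its current row and column spaces, but only the first and last layers can move those spaces. The following coordinates separate the two motions. Let $s_1\ge\dots\ge s_r>0$ be the singular values of $W(t)$, and put
\[
x_i:=s_i^{2/N},\qquad \wt s_i:=s_i^{1-2/N},\qquad b:=\max(\sigma_1,\|W_0\|).
\]

\begin{lem}[Moving frames]\label{lem:frames}
We can write $W(t)=UKV^\top$, where $U,V$ have orthonormal columns, $\det K>0$, and $(U,K,V)$ starts at $(U_0,S_0,V_0)$ and satisfies
\begin{equation}\label{eq:frames}
\dot K=\A_K(M-K),\qquad \dot U=(\Id-UU^\top)ZV\wt K^\top,\qquad \dot V=(\Id-VV^\top)Z^\top U\wt K .
\end{equation}
Here $M:=U^\top ZV$ and $\wt K:=K(K^\top K)^{-1/N}$. Moreover,
\begin{gather}
\dot M=\wt KE+F\wt K,\quad E:=V^\top Z^\top(\Id-UU^\top)ZV,\quad F:=U^\top Z(\Id-VV^\top)Z^\top U,\label{eq:M}\\
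L(W)=\tfrac12\|Z\|_F^2-\tfrac12\|M\|_F^2+\tfrac12\|M-K\|_F^2,\label{eq:split}\\
s_1(t)\le b,\qquad 1/\wt s_r(t)\le1/\wt s_r(0)+2bNt.\label{eq:apriori}
\end{gather}
\end{lem}

The proof is in Appendix~\ref{app:frames}. We call $K$ the \emph{core} and $M$ the \emph{compressed target}. Note that $\Delta(W(t))=\det M(t)$.

On the time scale $1/N$ the frames barely move. After time is rescaled by $N$, the core approaches a solution of
\begin{equation}\label{eq:core}
\dot K=\int_0^1(KK^\top)^{1-\theta}(M-K)(K^\top K)^\theta\,d\theta,\qquad\text{(core flow)}
\end{equation}
with $M$ held fixed. This infinite-depth flow appears in \cite{BRTW}, and Cohen, Menon and Veraszto \cite{CMV} studied its geometry. We need its global behavior. The strict saddle theorem does not supply this, because a trajectory can approach the singular matrices, where the vector field is no longer smooth.

\begin{thm}[Outcome of the core flow]\label{thm:core}
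Fix any $M\in\R^{r\times r}$. For almost every invertible $K_0$, the solution of \eqref{eq:core} from $K_0$ satisfies
\[
\lim_{t\to\infty}\|M-K(t)\|_F=\begin{cases}0&\text{if }\det(K_0^\top M)\ge0,\\ \sigma_r(M)&\text{if }\det(K_0^\top M)<0.\end{cases}
\]
\end{thm}

Appendix~\ref{app:core} contains the proof. For $r=1$, the analyses in \cite{Eft,CLZ} rest on the growth of the correlation between the singular vectors and the target. For the core flow, we show that this correlation, summed over the $l$ largest singular values, is nondecreasing for every $l$. This determines how singular values can collapse. We then show that the only stable collapse is the one forced by the sign of the determinant.

Once the core has settled at $M_{[k]}$, equations \eqref{eq:frames} lead to
\begin{equation}\label{eq:slow}
\dot{\ol U}=(\Id-\ol U\,\ol U^\top)Z\ol V\,\ol M_{[k]}^\top,\qquad
\dot{\ol V}=(\Id-\ol V\,\ol V^\top)Z^\top\ol U\,\ol M_{[k]},\qquad\text{(slow flow)}
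\end{equation}
where $\ol M:=\ol U^\top Z\ol V$. This flow does not involve $N$. It is defined on the set $\Omega_k$ of frames with $\sigma_k(M)>\sigma_{k+1}(M)$, where $\sigma_0(M):=\infty$ and $\sigma_{r+1}(M):=0$. For $k=r=d_y$ it is Oja's flow for principal components \cite{YHM}. The next two lemmas are proved in Appendices~\ref{app:slow} and~\ref{app:track}.

\begin{lem}[Slow flow]\label{lem:slow}
Let $0\le k\le r$. From any point of $\Omega_k$, flow \eqref{eq:slow} exists for all $t\ge0$. The $k$ largest singular values of $\ol M$ are nondecreasing, and the others are constant. From almost every point of $\Omega_k$, the ranges of $\ol U$ and $\ol V$ converge, and $\sigma_i(\ol M)\to\sigma_i$ for all $i\le k$.
\end{lem}

\begin{lem}[Large-depth limit]\label{lem:track}
Consider the two cases
\begin{itemize}
\item[(a)] $\Delta(W_0)\ge0$ and $k:=\min(r,\rank Z)$;
\item[(b)] $\Delta(W_0)<0$, $\sigma_1>\dots>\sigma_r$, and $k:=r-1$.
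\end{itemize}
For almost every $W_0$ in either case, $(U_0,V_0)$ lies in $\Omega_k$, and the slow flow from this point satisfies
\[
\lim_{N\to\infty}(U,K,V)(t)=(\ol U,\ol M_{[k]},\ol V)(t)\qquad\text{for every }t>0.
\]
\end{lem}

\section{Depth-Independent Convergence of Gradient Flow}\label{sec:fast}

Several guarantees with a mild dependence on the depth are known. Saxe, McClelland and Ganguli \cite{SMG} assume that the initial singular vectors are those of the target. Arora et al.\ \cite{ACGH} assume that the initial loss is below that of every rank-deficient matrix, and show that this has constant probability when the output is scalar. Du and Hu \cite{DH} and Hu, Xiao and Pennington \cite{HXP} require wide hidden layers. Wu, Wang and Ma \cite{WWM} use a special unbalanced initialization without a bottleneck. The non-local rates of \cite{Eft,CLZ} require $r=1$, and the scaling laws of \cite{WKT} concern a scalar output.

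The next theorem allows any width, any target, and an initial loss of any size. It is proved in Appendix~\ref{app:fast}. With the slow flow of case (a), define
\[
\ol W(t):=\ol U\,\ol U^\top Z\,\ol V\,\ol V^\top,\qquad T_\infty(\epsilon):=\inf\{t\ge0:L(\ol W(t))\le L_*+\epsilon\}.
\]

\begin{thm}[Bounded training time]\label{thm:fast}
Under Assumption~\ref{as}, for almost every $W_0$ with $\Delta(W_0)\ge0$,
\[
\lim_{N\to\infty}T_N(\epsilon)=T_\infty(\epsilon)<\infty\qquad\text{for every }\epsilon>0.
\]
If also $\sigma_r>\sigma_{r+1}$, then for every $0<\lambda<\sigma_r(\sigma_r-\sigma_{r+1})$ there are $C$ and $N_0$, depending on $Z,W_0,\lambda$, such that
\begin{equation}\label{eq:rate}
\|W(t)-Z_{[r]}\|_F\le Ce^{-\lambda t}\qquad\text{for all }t\ge0\text{ and }N\ge N_0.
\end{equation}
\end{thm}

The curvature of $L_N$ grows with $N$, so bounded time does not by itself bound the number of gradient steps. Appendix~\ref{app:gd} closes this gap. It follows the idea of Elkabetz and Cohen \cite{EC} that discretization errors are amplified only by negative curvature.

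\begin{cor}[Gradient descent]\label{cor:gd}
For almost every $W_0$ with $\Delta(W_0)>0$ and every $\epsilon>0$, there are $C$ and $N_0$, depending on $Z,W_0,\epsilon$, with the following property. Let $N\ge N_0$, and start within Euclidean distance $1/(CN^{3/2})$ of a balanced factorization of $W_0$. Then gradient descent on $L_N$ with step size $\eta\le1/(CN^3)$ reaches loss at most $L_*+\epsilon$ within $C/\eta$ steps.
\end{cor}

We add three remarks.

\circled{1} The set $\{\Delta>0\}$ is invariant under both limiting flows, and it is our candidate for the stable set sought in \cite{Eft}. For $r=1$ it is $\{u^\top Zv>0\}$, which contains the stable set of \cite{Eft} and is the union of the rank-stable sets of \cite{CLZ}. In general, the Cauchy--Binet formula gives
\[
s_1\cdots s_r\,\Delta(W)=\langle\wedge^rW,\wedge^rZ\rangle .
\]
Taking $r$-th exterior powers turns a layer of width $r$ into a single neuron, and $\Delta>0$ says that the resulting network is positively correlated with its target.

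\circled{2} The bound on the final phase in \cite{Eft} requires $N\sigma_2/\sigma_1$ to be small, and that paper asks whether depth slows this phase. By \eqref{eq:rate}, the rate stays bounded away from zero as $N\to\infty$, for any positive spectral gap.

\circled{3} The constants $C$ and $N_0$ are not explicit. We make no claim about their dependence on the dimensions.

\section{Exponential Training Time of Gradient Flow}\label{sec:slow}

Shamir \cite{Sha} proved that gradient descent can need exponentially many steps in the depth when all layers are scalars. Narrow networks with Gaussian weights are also slow \cite{HXP}, because their initial product is exponentially small. In our setting $W_0$ does not shrink with $N$.

Determinants are a known obstruction when $d_x=d_y=r$. The sign of $\det W$ is then conserved, so $\Delta(W_0)<0$ prevents convergence at every depth; see \cite{RC,Luo}. For four such layers and a target with equal singular values, Luo et al.\ \cite{Luo} prove convergence from small random initializations with probability close to one half. When $\max(d_x,d_y)>r$, however, the rank-$r$ matrices form a connected set, and $\Delta$ can change sign along the flow. We show that this change is expensive.

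Suppose that $\det M<0$. Since $\det K>0$, the segment from $K$ to $M$ contains a singular matrix, and so $\|M-K\|_F\ge\sigma_r(M)$. Using \eqref{eq:split} and $\sigma_i(M)\le\sigma_i$, we find that
\begin{equation}\label{eq:plateau}
\Delta(W)<0\quad\Longrightarrow\quad L(W)\ge L_*+\tfrac12\sigma_r^2 .
\end{equation}
To leave this plateau, the flow must make $M$ singular. Before that can happen, one singular value of every layer has to become smaller than $b^{1/N}$ by a fixed factor. To state this, set
\[
\mu:=\sigma_r(U_0^\top ZV_0),\qquad \delta:=\frac{(\mu/b)^4}{121\,r^2}.
\]

\begin{lem}[Cost of a sign change]\label{lem:barrier}
Suppose that $\mu>0$ and $N\ge2/\delta$. If $M(t_1)$ is singular, then $(s_r(t)/b)^{2/N}<1-\delta$ for some $t\le t_1$.
\end{lem}

The proof is in Appendix~\ref{app:barrier}. At such a time $t$ we have $b^{1-2/N}/\wt s_r(t)\ge e^{\delta(N-2)/2}$. Combining this with \eqref{eq:apriori} and \eqref{eq:plateau} proves the following theorem, which has no exceptional set.

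\begin{thm}[Exponential lower bound]\label{thm:lower}
Under Assumption~\ref{as}, let $\Delta(W_0)<0$, $0<\epsilon<\sigma_r^2/2$ and $N\ge2/\delta$. Then
\[
T_N(\epsilon)\ge\frac{e^{\delta(N-2)/2}-b/\sigma_r(W_0)}{2Nb^{2-2/N}}.
\]
\end{thm}

We next find the true exponent. Suppose that
\begin{equation}\label{eq:generic}
\sigma_1>\dots>\sigma_r>\sigma_{r+1},\qquad\max(d_x,d_y)>r.
\end{equation}
By Lemma~\ref{lem:slow}, the slow flow of case (b) almost always converges to two subspaces that contain the $r-1$ leading left and right singular vectors of $Z$. Each subspace has one further direction, orthogonal to these vectors. Since $\sigma_r(\ol M)$ is conserved, these directions are spanned by unit vectors $\ol u,\ol v$ with $\ol u^\top Z\ol v=-\mu$. Thus the network learns $r-1$ components and is left with one neuron that is negatively correlated with the deflated target $Z':=Z-Z_{[r-1]}$. Define
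\begin{equation}\label{eq:kappa}
\xi(\tau):=\frac1{\sqrt2}\exp\big(\tau\wh{Z'}\big)\binom{\ol u}{\ol v},\qquad \kappa:=-\inf_{\tau\ge0}\log\|\xi(\tau)\|_2 .
\end{equation}

\begin{thm}[Exact exponent]\label{thm:exact}
Under Assumption~\ref{as} and \eqref{eq:generic}, for almost every $W_0$ with $\Delta(W_0)<0$ and every $0<\epsilon<\sigma_r^2/2$,
\[
\lim_{N\to\infty}\frac{\log T_N(\epsilon)}N=\kappa,\qquad -\tfrac14\log(1-\mu^2/\sigma_r^2)\le\kappa<\infty .
\]
If moreover $r=\min(d_x,d_y)$, then $\kappa=-\frac12\log(1-\mu^2/\sigma_r^2)$.
\end{thm}

Appendix~\ref{app:exact} contains the proof. We close with some consequences and limitations.

\circled{1} Let $W_0$ have a density on the rank-$r$ matrices that is invariant under left and right orthogonal transformations. An example is the best rank-$r$ approximation of a Gaussian matrix. Replacing one left singular vector by its negative preserves the law of $W_0$ and reverses the sign of $\Delta$. If $\rank Z\ge r$, then $\Delta\ne0$ almost surely. For $\epsilon<\sigma_r^2/2$, the training time therefore has a finite limit with probability exactly $1/2$, and is at least exponential otherwise. Computing one $r\times r$ determinant, and reversing one singular vector if necessary, raises the first probability to one.

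\circled{2} If $\rank Z<r$, then $\Delta\equiv0$, and Theorem~\ref{thm:fast} applies to almost every $W_0$. For a target of rank less than $\min(d_x,d_y)$, a single spare neuron thus removes the exponential delay.

\circled{3} Random orthogonal initialization is balanced when all hidden widths equal $r$. If $\rank Z\ge r$, it has $\Delta<0$ with probability $1/2$, and Theorem~\ref{thm:lower} then applies. So the depth-independent guarantee of \cite{HXP} has no high-probability analogue for gradient flow at these widths. Orthogonal initializations form a null set, so Theorem~\ref{thm:fast} does not cover the other half.

\circled{4} Our results concern $N\to\infty$ at fixed dimensions. When $\mu/\sigma_r$ is small, the exponential delay may appear only at a large depth. Unwhitened data and strongly unbalanced initializations remain open.

\appendix

\section{Preliminaries and Proof of Lemma~\ref{lem:frames}}\label{app:frames}

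In the appendices, $c$ and $C$ are positive constants that do not depend on $N$ or on time, and that may change from line to line. We write $G:=M-K$, $[A,B]:=AB-BA$ and $\{A,B\}:=AB+BA$. If $K=PSQ^\top$ is an SVD, a matrix $\Xi$ is expressed \emph{in the singular bases of $K$} as $P^\top\Xi Q$. In these bases, $\A_K$ multiplies entry $(i,j)$ by
\begin{equation}\label{eq:aij}
a_{ij}=\sum_{l=0}^{N-1}x_i^{N-1-l}x_j^l=\frac{s_i^2-s_j^2}{x_i-x_j}.
\end{equation}
Divided differences at equal arguments are read as limits. We use two standard facts.

\paragraph{Derivative of a spectral function.} Let $\gamma$ be odd and $C^1$ near the singular values of $K$, and put $\gamma(K):=P\gamma(S)Q^\top$. Apply the Daleckii--Krein formula \cite[Chapter V]{Bha} to $\wh K$. In the singular bases, it gives
\begin{equation}\label{eq:DK}
\big(D\gamma(K)[\Xi]\big)_{ij}=\frac{\gamma(s_i)-\gamma(s_j)}{s_i-s_j}\,\Xi^+_{ij}+\frac{\gamma(s_i)+\gamma(s_j)}{s_i+s_j}\,\Xi^-_{ij}.
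\end{equation}
Rectangular matrices are covered by padding with zeros.

\paragraph{Nondegeneracy of the best approximation.} Let $B=\diag(\Sigma,B_\perp)$, where $\Sigma$ holds the $k$ leading singular values and $\sigma_k(B)>\sigma_{k+1}(B)$. A rank-$k$ matrix near $B_{[k]}$ has blocks $\Sigma+\Xi_{11}$, $\Xi_{12}$, $\Xi_{21}$ and $\Xi_{21}(\Sigma+\Xi_{11})^{-1}\Xi_{12}$. On the rank-$k$ manifold, the Hessian of $\frac12\|B-\cdot\|_F^2$ at $B_{[k]}$ is therefore
\begin{equation}\label{eq:hess}
\|\Xi\|_F^2-2\langle B_\perp,\Xi_{21}\Sigma^{-1}\Xi_{12}\rangle\ge\Big(1-\frac{\sigma_{k+1}(B)}{\sigma_k(B)}\Big)\|\Xi\|_F^2 .
\end{equation}
In particular, near $B_{[k]}$ the excess value, the squared distance to $B_{[k]}$, and the squared norm of the gradient are comparable.

\paragraph{Proof of the lemma.} The column and row spaces of $W(t)$ vary smoothly. Choose frames for them with $U^\top\dot U=V^\top\dot V=0$, and set $K:=U^\top WV$. This matrix stays invertible, so $\det K>0$. Now \eqref{eq:flow} gives $\dot K=U^\top\dot WV=\A_K(M-K)$. Only the term $j=N$ in \eqref{eq:flow} survives left multiplication by $\Id-UU^\top$, and hence
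\[
\dot UK=(\Id-UU^\top)\dot WV=(\Id-UU^\top)ZV(K^\top K)^{1-1/N}.
\]
This is the equation for $U$, and the one for $V$ is symmetric. Identities \eqref{eq:M} and \eqref{eq:split} follow by substitution. Finally, in an analytic SVD of $W$ with singular vectors $u_i,v_i$, we have \cite{ACHL}
\begin{equation}\label{eq:sdot}
\dot s_i=Ns_i^{2-2/N}(u_i^\top Zv_i-s_i).
\end{equation}
So $s_i$ cannot exceed $b$, and $\frac d{dt}(1/\wt s_i)=(N-2)(s_i-u_i^\top Zv_i)\le2bN$. \qed

\section{Proof of Theorem~\ref{thm:core}}\label{app:core}

The vector field \eqref{eq:core} is analytic on the invertible matrices, so the solution has an analytic SVD $K=PSQ^\top$ \cite{BBMN}. In this appendix, $s_i$ denotes the singular values of this $K$. Put $h_i:=\log s_i$, $R:=P^\top MQ$ and $\rho_i:=R_{ii}$. Define skew-symmetric matrices $A,B$ by $P^\top\dot P=A+B$ and $Q^\top\dot Q=A-B$. Then
\begin{equation}\label{eq:kin}
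P^\top\dot KQ=\dot S+[A,S]+\{B,S\},\qquad \dot R=[R,A]-\{B,R\}.
\end{equation}
By \eqref{eq:core}, entry $(i,j)$ of $P^\top\dot KQ$ equals $\frac{s_i^2-s_j^2}{2(h_i-h_j)}(R-S)_{ij}$. Comparing diagonal, symmetric and skew parts gives
\begin{equation}\label{eq:svd}
\frac d{dt}\frac1{s_i}=s_i-\rho_i,\qquad A_{ij}=-\alpha_{ij}R^+_{ij},\qquad B_{ij}=\beta_{ij}R^-_{ij},
\end{equation}
where $\alpha_{ij}=\alpha(h_i,h_j)$, $\beta_{ij}=\beta(h_i,h_j)$, and
\[
\alpha(h,h'):=\frac{e^h+e^{h'}}{2(h-h')},\qquad\beta(h,h'):=\frac{e^h-e^{h'}}{2(h-h')}.
\]
If $s_i\equiv s_j$ with $i\ne j$, the comparison gives $R^+_{ij}\equiv0$ instead, and terms containing $R^+_{ij}$ are omitted below.

The first equation in \eqref{eq:svd} shows that $c/(1+t)\le s_i\le C$, so the solution is global. We also have $|\alpha_{ij}|\ge\beta_{ij}$. Since $2\beta_{ij}$ is the logarithmic mean of $s_i$ and $s_j$, for $t\ge2$,
\begin{equation}\label{eq:beta}
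\beta_{ij}\ge\frac ct,\qquad \beta_{ij}\ge\frac{\max(s_i,s_j)}{2(1+|h_i-h_j|)}\ge\frac{c\max(s_i,s_j)}{\log t}.
\end{equation}

\paragraph{Step 1: Monotone correlations.} From \eqref{eq:kin} and \eqref{eq:svd},
\[
\dot\rho_i=2\sum_{j\ne i}\big(\alpha_{ij}(R^+_{ij})^2+\beta_{ij}(R^-_{ij})^2\big).
\]
Two singular values either coincide identically or meet at isolated times. Between such times, label them so that $s_1\ge\dots\ge s_r$, and let $\Phi_l:=\rho_1+\dots+\rho_l$. Since $\alpha$ is antisymmetric, its terms with $i,j\le l$ cancel in $\dot\Phi_l$. All remaining terms are nonnegative. Keeping those with $i=l$ and $j>l$ gives
\begin{equation}\label{eq:Phi}
\dot\Phi_l\ge\sum_{j>l}\beta_{lj}(R_{lj}^2+R_{jl}^2).
\end{equation}
By \eqref{eq:svd}, tied singular values leave a meeting time in decreasing order of $\rho_i$. So relabeling can only increase $\Phi_l$.

Each $\Phi_l$ is therefore bounded and nondecreasing, and each $\rho_i$ has a limit $\lambda_i$. Put
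\[
q_k:=\sum_{i\le k}\sum_{j>i}(R_{ij}^2+R_{ji}^2),\qquad\zeta_k:=\sum_{l\le k}\big(\Phi_l(\infty)-\Phi_l\big).
\]
The quantity $q_r=\|M\|_F^2-\sum_i\rho_i^2$ converges. Its limit is zero, because $\int^\infty q_r\,dt/t<\infty$ by \eqref{eq:beta} and \eqref{eq:Phi}. Hence $R\to D:=\diag(\lambda_1,\dots,\lambda_r)$. The numbers $|\lambda_i|$ are the singular values of $M$, so only finitely many $D$ can occur.

\paragraph{Step 2: Rates.} Let $i\le k$, and let $e_i$ be the $i$-th coordinate vector. The unit vector $w=(e_i,e_i)/\sqrt2$ satisfies $w^\top\wh Rw=\rho_i$ and $\|(\wh R-\rho_i)w\|_2^2\le q_k$. The spectrum of $\wh R$ is fixed and contains $\lambda_i$. For large $t$, the squared norm of the component of $w$ outside the $\lambda_i$-eigenspace is therefore $O(q_k)$, and so $|\rho_i-\lambda_i|\le Cq_k$. It follows that $\zeta_k\le Cq_k$. Together with \eqref{eq:Phi}, this gives
\begin{equation}\label{eq:zeta}
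|\rho_i-\lambda_i|\le\zeta_k\le C\exp\Big(-c\int_2^t\min_{l\le k,\ j\le r}\beta_{lj}\Big),\qquad i\le k.
\end{equation}

Taking $k=r$ yields $|\rho_i-\lambda_i|\le Ct^{-c_0}$ for some $c_0\in(0,\frac12)$. Now use the first equation in \eqref{eq:svd}. If $\lambda_i>0$, then $s_i\to\lambda_i$. If $\lambda_i<0$, then $ts_i\to1/|\lambda_i|$. If $\lambda_i=0$, then $C't^{1-c_0}$ is a supersolution for $1/s_i$ when $C'$ is large, so $s_i\ge ct^{c_0-1}$.

The indices with $\lambda_i\ge0$ thus come first. From now on, let $k$ be their number. By the second bound in \eqref{eq:beta} and by \eqref{eq:zeta}, $\zeta_k$ decays faster than every power of $t$. By \eqref{eq:Phi}, so does $\int_t^{t+1}q_k$. For $\lambda_i=0$, it follows that $\frac d{dt}s_i^{-2}=2-2\rho_i/s_i\to2$.

Group the indices into clusters $I$ on which $\lambda_i$ has a common value $\lambda_I$. We have shown that $s_i/\bar s_I\to1$ for $i\in I$, where
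\[
\bar s_I(t):=\begin{cases}\lambda_I&\lambda_I>0,\\(2t)^{-1/2}&\lambda_I=0,\\(|\lambda_I|t)^{-1}&\lambda_I<0.\end{cases}
\]
For large $t$, these scales are ordered like the $\lambda_I$, and their ratios are bounded away from one.

\paragraph{Step 3: Smooth coordinates.} The SVD does not depend smoothly on $K$ within a cluster, so we replace it. For large $t$, write $K=Pe^HQ^\top$, where $H$ is symmetric and block diagonal with one block $H_I$ per cluster. Rotating the frames within each cluster, we can arrange that $A_{II}=0$. The new $R=P^\top MQ$ is conjugate to the old one by a block-diagonal orthogonal matrix, so it still tends to $D$. Equations \eqref{eq:kin} hold with $S=e^H$, and comparing blocks gives the closed system
\begin{equation}\label{eq:block}
\begin{gathered}
\dot R=[R,A]-\{B,R\},\qquad \dot H_I=\tfrac12\{e^{H_I},R^+_{II}\}-e^{2H_I},\\
A_{IJ}=-\alpha(H_I,H_J)R^+_{IJ}\quad(I\ne J),\qquad B_{IJ}=\beta(H_I,H_J)R^-_{IJ}.
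\end{gathered}
\end{equation}
In the arguments of $\alpha$ and $\beta$, $H_I$ acts by left multiplication and $H_J$ by right multiplication.

Put $\eta_I:=H_I-(\log\bar s_I)\Id$. Let $\bar\alpha_{IJ}(t)$ and $\bar\beta_{IJ}(t)$ be the scalar values of the two operators at $\eta=0$. They are bounded, they are at least $c/t$ in modulus, and their moduli are comparable when $I\ne J$. Because the scales are separated, the operators $\alpha(H_I,H_J)/\bar\alpha_{IJ}$ and $\beta(H_I,H_J)/\bar\beta_{IJ}$ have bounded derivatives in $\eta$ near $0$, uniformly for large $t$.

Split $R-D=\mathsf y+\mathsf z$, where $\mathsf z$ consists of the entries with both indices greater than $k$. Then $\|\mathsf y\|_F^2=q_k+\sum_{i\le k}(\rho_i-\lambda_i)^2$, where the right side is computed in the SVD frames. Its integral over $[t,t+1]$ decays faster than every power. It is also Lipschitz in $t$, since $\dot R$ is bounded in \eqref{eq:block}. Hence, for each $\varepsilon>0$ and all large integers $t_0$,
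\begin{equation}\label{eq:trap}
\|\eta\|_F+\|R-D\|_F\le\varepsilon,\qquad\|\mathsf y\|_F\le t^{-2}\qquad\text{for all }t\ge t_0.
\end{equation}

The matrix $R$ lies on the compact manifold $\{P^\top MQ: P,Q\text{ orthogonal}\}$. Its tangent space at $D$ consists of the matrices $[D,A]-\{B,D\}$ with $A,B$ skew. As local coordinates we may therefore use $R^+_{ij}$ with $\lambda_i\ne\lambda_j$ and $R^-_{ij}$ with $\lambda_i+\lambda_j\ne0$, where $i<j$. The remaining components of $R-D$ are smooth functions of these that vanish to second order. Adjoin the entries of $\eta$, and assign a rate $\nu(t)$ to each coordinate:
\[
\begin{array}{c|cccc}
\text{coordinate in}&R^+_{IJ}&R^-_{IJ}&\eta_I,\ \lambda_I>0&\eta_I,\ \lambda_I\le0\\\hline
\nu&-\bar\alpha_{IJ}(\lambda_I-\lambda_J)&-\bar\beta_{IJ}(\lambda_I+\lambda_J)&-\lambda_I^2&-1/t
\end{array}
\]
Each rate has constant sign and modulus at least $c/t$. The positive rates are exactly those of $R^-_{ij}$ with $\lambda_i+\lambda_j<0$.

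\paragraph{Step 4: Differences of solutions.} Take two solutions of \eqref{eq:block} that satisfy \eqref{eq:trap} with the same $D$, $\varepsilon$ and $t_0$. Let $\mathsf d=(\mathsf d_a)$ be the difference of their coordinates. We claim that
\begin{equation}\label{eq:diff}
|\dot{\mathsf d}_a-\nu_a\mathsf d_a|\le C\big(\varepsilon|\nu_a|+t^{-2}\big)\|\mathsf d\|_\infty
\end{equation}
for small $\varepsilon$ and large $t_0$, where $C$ depends only on $D$.

Consider first a coordinate in block $(I,J)$ of $R$. The part $[D,A]-\{B,D\}$ of $\dot R$ contributes $\nu_a\mathsf d_a+O(\varepsilon|\nu_a|\|\mathsf d\|_\infty)$. The rest is a sum of terms $(R-D)_{IJ'}A_{J'J}$ and $(R-D)_{IJ'}B_{J'J}$, and of their mirror images. Each is a product of two blocks of $R-D$ and one coefficient operator. In the difference of two such products, every summand contains a factor of size $O(\|\mathsf d\|_\infty)$ and at least one undifferenced block of $R-D$. There are three possibilities for this block.
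\begin{itemize}
\item It belongs to $\mathsf y$. The summand is then $O(t^{-2}\|\mathsf d\|_\infty)$.
\item It is the block $(J',J)$ and belongs to $\mathsf z$. The coefficient is then $O(1/t)=O(|\nu_a|)$.
\item It is the block $(I,J')$ and belongs to $\mathsf z$. Then $\bar s_{J'}$ and $\bar s_I$ are comparable, so the coefficient is $O(\bar\beta_{IJ})=O(|\nu_a|)$.
\end{itemize}
In the last two cases the undifferenced block supplies the factor $\varepsilon$.

For the coordinates in $\eta$, we have
\[
\dot\eta_I=\lambda_I\bar s_Ie^{\eta_I}-\bar s_I^2e^{2\eta_I}-\frac{\dot{\bar s}_I}{\bar s_I}\Id+\frac{\bar s_I}2\{e^{\eta_I},R^+_{II}-\lambda_I\Id\}.
\]
The first three terms contribute $\nu_a\mathsf d_a$, up to an error allowed in \eqref{eq:diff}. Since $R^+_{II}-\lambda_I\Id$ vanishes to second order, the last term contributes $O(\varepsilon\bar s_I\|\mathsf d\|_\infty)$. This suffices when $\lambda_I\ne0$. When $\lambda_I=0$, the identity $\rank R=|I^c|$ gives $R_{II}=R_{II^c}R_{I^cI^c}^{-1}R_{I^cI}$. Both outer factors belong to $\mathsf y$, so the contribution is $O(t^{-2}\|\mathsf d\|_\infty)$. This proves \eqref{eq:diff}.

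\paragraph{Step 5: Unstable limits attract a null set.} Suppose that $\lambda_i+\lambda_j<0$ for some $i\ne j$. We use the cone argument from stable manifold theory. Fix $\varepsilon$ small and $t_0$ large, so that the right side of \eqref{eq:diff} is at most $\frac12|\nu_a|\|\mathsf d\|_\infty$. Let $m_+$ and $m_-$ be the largest values of $|\mathsf d_a|$ among the coordinates with positive and negative rates, respectively.

Assume that $m_+(t_0)>m_-(t_0)$. As long as $m_+\ge m_-$, we have $\dot m_+\ge cm_+/t$ almost everywhere. At a first time of equality, a coordinate attaining $m_-$ would have strictly decreasing modulus. Then $m_->m_+$ would hold just before that time, which is impossible. Thus $m_+\to\infty$, contradicting \eqref{eq:trap}. We conclude that $m_+(t_0)\le m_-(t_0)$ for any two solutions that satisfy \eqref{eq:trap}.

The set $\mathcal S$ of values $(H,R)(t_0)$ of such solutions therefore lies in a Lipschitz graph of positive codimension, and it is null. It is also invariant under conjugation by block-diagonal orthogonal matrices. Its preimage under the submersion $(P,H,Q)\mapsto(H,P^\top MQ)$ is thus null, and is a union of fibers of the submersion $(P,H,Q)\mapsto Pe^HQ^\top$. By Fubini's theorem, the corresponding matrices $K(t_0)$ form a null set. So do the matrices $K_0$, because the flow map is a diffeomorphism onto its image. Finally, only countably many pairs $(D,t_0)$ need to be considered.

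\paragraph{Conclusion.} For almost every $K_0$, we have $\lambda_i+\lambda_j\ge0$ for all $i\ne j$. Either all $\lambda_i$ are nonnegative, or exactly one is negative and it has the smallest modulus. In the first case $\det D\ge0$, and in the second $\det D<0$. The sign of $\det(K^\top M)=\det S\det R$ is constant in time, so it equals the sign of $\det D$. The theorem follows from $\|M-K\|_F^2=\|R-S\|_F^2\to\sum_{\lambda_i<0}\lambda_i^2$. \qed

\section{Proof of Lemma~\ref{lem:slow}}\label{app:slow}

We omit the bars. As in \eqref{eq:M}, $\dot M=M_{[k]}E+FM_{[k]}$ with $E,F\succeq0$. Take a triple $(\sigma,p,q)$ in an analytic SVD of $M$. If $\sigma$ is among the $k$ largest singular values, then $\dot\sigma=\sigma(q^\top Eq+p^\top Fp)\ge0$. Otherwise $\dot\sigma=0$. The trajectory therefore stays in a compact subset of $\Omega_k$.

On the product of the two Grassmannians, \eqref{eq:slow} is gradient ascent for
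\[
f_k:=\tfrac12\sum_{i\le k}\sigma_i(U^\top ZV)^2,
\]
which is analytic on $\Omega_k$. By {\L}ojasiewicz's theorem, every trajectory converges to a critical point. There, the vanishing of \eqref{eq:slow} says that each of the $k$ leading triples of $M$ gives a singular triple $(\sigma,Up,Vq)$ of $Z$.

Suppose that these do not carry the $k$ largest singular values of $Z$, and let $(\sigma,u,v)$ be the smallest of them. Then $Z$ has a triple $(\sigma',u',v')$, orthogonal to all $k$ of them, with $\sigma'>\sigma$. Rotate $U$ and $V$ by the angle $\theta$ in the planes $(u,u')$ and $(v,v')$. This increases $f_k$ by at least
\[
\tfrac12\big((\sigma\cos^2\theta+\sigma'\sin^2\theta)^2-\sigma^2\big)\ge\sigma(\sigma'-\sigma)\sin^2\theta .
\]
So the Hessian of $f_k$ has a positive eigenvalue. For a smooth gradient flow, the points attracted to critical points with an unstable eigenvalue form a null set \cite{Lee,BRTW}. \qed

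\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

In case (a), the sum of the squared $k\times k$ minors of $M$ is a nonzero analytic function on the connected product of Grassmannians. In case (b), so is the discriminant of $M^\top M$. Hence $(U_0,V_0)\in\Omega_k$ for almost every $W_0$. Apply Fubini's theorem to the parametrization $(U,K,V)\mapsto UKV^\top$. It shows that, for almost every $W_0$, the core flow from $S_0$ with target $M(0)$ satisfies the conclusion of Theorem~\ref{thm:core}. Fix such a $W_0$ and a time $T>0$.

\paragraph{A barrier function.} Let $\mathcal C\subset\Omega_k$ be a compact neighborhood of the slow trajectory on $[0,T]$. In case (a), $\rank M=k$ on $\mathcal C$. In case (b), choose $\mathcal C$ so that $\det M<0$ on it. On the compact set where $(U,V)\in\mathcal C$, $\|K\|\le b$ and $\det K\ge0$, define
\[
\mathcal E:=\|G\|_F^2-\|M-M_{[k]}\|_F^2,\qquad\mathcal D:=\|K^\top G\|_F^2+\|GK^\top\|_F^2 .
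\]
The smooth function $\mathcal E$ is nonnegative and vanishes only at $K=M_{[k]}$. This is clear in case (a). In case (b), it follows from the Eckart--Young theorem, because the segment from $M$ to $K$ contains a singular matrix.

If $\mathcal D=0$, then $K$ and $G$ have orthogonal column spaces and orthogonal row spaces. The nonzero singular values of $G$ are then among those of $M=K+G$. So either $\mathcal E=0$ or $\mathcal E\ge\sigma_k(M)^2-\sigma_{k+1}(M)^2$. By compactness, for every small $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\mathcal D\ge c_\varepsilon$ wherever $\mathcal E=\varepsilon$.

For $t\le T$ and large $N$, \eqref{eq:apriori} gives $s_r/s_1\ge N^{-2}$. Hence $(x_j/x_i)^l\ge e^{-4}$ for $l\le N/\log N$, and \eqref{eq:aij} yields $a_{ij}\ge c\,\frac N{\log N}\max(s_i,s_j)^2$. Since $\dot M$ is bounded,
\begin{equation}\label{eq:Edot}
\dot{\mathcal E}\le C-2\langle G,\A_KG\rangle\le C-\frac{cN}{\log N}\,\mathcal D .
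\end{equation}
For large $N$, the right side is negative wherever $\mathcal E=\varepsilon$.

\paragraph{Passing to the limit.} Choose $\tau_0$ so that the core flow has $\mathcal E<\varepsilon/2$ at time $\tau_0$. On $[0,\tau_0/N]$ the frames move by $O(1/N)$. The Riemann sums $\frac1N\A_K$ converge to the operator in \eqref{eq:core}, uniformly on compact sets of invertible matrices. Therefore $\mathcal E<\varepsilon$ at time $\tau_0/N$ when $N$ is large. By \eqref{eq:Edot},
\begin{equation}\label{eq:Esmall}
\mathcal E\le\varepsilon\qquad\text{on }[\tau_0/N,T],
\end{equation}
as long as the frames remain in $\mathcal C$.

Now $\|\wt K-K\|\to0$ uniformly as $N\to\infty$. By compactness, \eqref{eq:Esmall} makes $\|K-M_{[k]}\|$ uniformly small when $\varepsilon$ is small. The frames thus solve \eqref{eq:slow} up to an error whose integral over $[0,T]$ tends to zero as $N\to\infty$ and then $\varepsilon\to0$. Gr\"onwall's inequality shows that they remain in $\mathcal C$ and converge to $(\ol U,\ol V)$. The convergence of $K(t)$ for $0<t\le T$ then follows from \eqref{eq:Esmall}. \qed

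\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

Take $W_0$ outside the exceptional sets of Lemmas~\ref{lem:slow} and~\ref{lem:track}. Then $W(t)\to\ol W(t)$ as $N\to\infty$, for every $t>0$. The function $L(\ol W(t))=\frac12\|Z\|_F^2-f_k$ tends to $L_*$. Since the slow flow is a gradient flow, this function is either constant or strictly decreasing. So it is below $L_*+\epsilon$ for $t>T_\infty(\epsilon)$ and above it for $t<T_\infty(\epsilon)$. As $L(W(t))$ is nonincreasing for each $N$, we obtain $T_N(\epsilon)\to T_\infty(\epsilon)$.

Now let $\sigma_r>\sigma_{r+1}$, and let $\Pi$ be the projection onto the tangent space of the rank-$r$ manifold at $W$. The eigenvalues of $\A_W$ on this space are at least $s_r^{2-2/N}$. By \eqref{eq:hess},
\[
-\frac d{dt}L(W)\ge s_r^{2-2/N}\|\Pi(Z-W)\|_F^2\ge2\lambda\,(L(W)-L_*)
\]
for all large $N$ and all $W$ in a fixed neighborhood of $Z_{[r]}$. Since the minimizer is unique, this neighborhood contains a sublevel set $\{L\le L_*+\epsilon_0\}$. For large $N$, the flow enters that set by time $T_\infty(\epsilon_0)+1$. There, $L-L_*$ is comparable to $\|W-Z_{[r]}\|_F^2$. Before that time we use $\|W\|\le b$. This proves \eqref{eq:rate}. \qed

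\section{Proof of Corollary~\ref{cor:gd}}\label{app:gd}

Let $\theta(t)=(W_1,\dots,W_N)$ be the gradient flow from the balanced factorization. By Theorem~\ref{thm:fast}, there is $T>1$ with $L(W(T-1))\le L_*+\epsilon/2$ for all large $N$. Equations \eqref{eq:apriori} and \eqref{eq:Esmall} give $s_r\ge c$ on $[0,T]$. Thus $a_{ij}\ge cN$, and since $\dot M$ is bounded,
\[
\|G(t)\|_F\le C(e^{-cNt}+1/N),\qquad t\le T.
\]
Each $W_j$ has the nonzero singular values $s_i^{1/N}$, and the column space of $W_j$ is the row space of $W_{j+1}$. Within distance $N^{-3/2}$ of $\theta(t)$, all partial products $W_{j:i}:=W_j\cdots W_i$ are bounded. The derivatives of $L_N$ of order $l\le3$ therefore have norm $O(N^{l/2})$ there.

For a unit direction $(\Xi_1,\dots,\Xi_N)$, put $W':=\sum_jW_{N:j+1}\Xi_jW_{j-1:1}$. The second derivative of $L_N$ at $\theta(t)$ in this direction is
\[
\|W'\|_F^2-2\sum_{i<j}\big\langle Z-W,\;W_{N:j+1}\Xi_jW_{j-1:i+1}\Xi_iW_{i-1:1}\big\rangle .
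\]
For $1<i<j<N$, the product has its columns in the range of $U$ and its rows in the range of $V$. These terms involve only $G$, and their sum is $O(N\|G\|_F)$. The products with $j=N$ sum to $\Xi_NW_N^\dagger W'+O(1)$, because $W_N^\dagger W_NW_{N-1}=W_{N-1}$. Likewise, those with $i=1$ sum to $W'W_1^\dagger\Xi_1+O(1)$. The second derivative is thus at least $\|W'\|_F^2-C\|W'\|_F-C(1+N\|G\|_F)$. With the bound on third derivatives, we get
\[
\nabla^2L_N\succeq-C(1+Ne^{-cNt})\,\Id\qquad\text{within distance }N^{-3/2}\text{ of }\theta(t).
\]

Let $\varepsilon_n$ be the distance from the $n$-th iterate to $\theta(n\eta)$. We have $\|\ddot\theta\|=O(N^{3/2})$ and $\eta\|\nabla^2L_N\|\le1$. As long as $\varepsilon_n\le N^{-3/2}$, it follows that
\[
\varepsilon_{n+1}\le\big(1+C\eta(1+Ne^{-cNn\eta})\big)\varepsilon_n+C\eta^2N^{3/2}.
\]
The product of the amplification factors over $n\le T/\eta$ is bounded. Hence $\varepsilon_n\le C(\varepsilon_0+\eta N^{3/2})$, which is at most $N^{-3/2}$ if the constant in the corollary is large enough. At $n=\lfloor T/\eta\rfloor$, the loss is at most $L_*+\epsilon/2+O(1/N)$. \qed

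\section{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}

Dividing $W$ and $Z$ by $b$ only rescales time, so assume that $b=1$. Then $x_i\le1$ and $0\preceq E,F\preceq\Id$. Suppose, for a contradiction, that $x_i\ge1-\delta$ on $[0,t_1]$ for all $i$. Work in the singular bases of $K$, with $E$ expressed in the right basis and $F$ in the left basis. Define
\[
g_i^2:=\|Ge_i\|_2^2+\|G^\top e_i\|_2^2,\qquad n_i^2:=E_{ii}+F_{ii},\qquad\mathcal I:=\int_0^{t_1}\sum_i\wt s_i\,g_i\,n_i\,dt .
\]
We bound $\mathcal I$ from both sides.

\paragraph{Lower bound.} Let $\psi$ be the odd, $1$-Lipschitz function with $\psi(s)=\max(0,\min(s,\mu-s))$ for $s\ge0$. Let $\phi(s):=\int_0^s\psi$, and set $\Theta:=\sum_i\phi(\sigma_i(M))=\frac12\tr\phi(\wh M)$. Then $\Theta(0)=r\mu^2/4$ and $\Theta(t_1)\le(r-1)\mu^2/4$. By \eqref{eq:M},
\[
\dot\Theta=\langle\psi(M),\dot M\rangle=\sum_i\wt s_i\,\big\langle\psi(\wh M)(e_i,e_i),\,(Fe_i,Ee_i)\big\rangle .
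\]
We have $\|(\wh M-s_i)(e_i,e_i)\|_2=g_i$. By the spectral theorem, $\|(\psi(\wh M)-\psi(s_i))(e_i,e_i)\|_2\le g_i$. Also $\|(Fe_i,Ee_i)\|_2\le n_i$. The $i$-th inner product above is therefore at least $\psi(s_i)n_i^2-g_in_i\ge-g_in_i$. Integrating gives $\mathcal I\ge\mu^2/4$.

\paragraph{Upper bound.} For $s>0$, let $\gamma(s):=s^{2/N}-1+2\delta$, so that $\gamma_i:=\gamma(s_i)\in[\delta,2\delta]$. Define
\[
\Psi:=\langle\gamma(K),M\rangle-\frac2{N+2}\sum_is_i^{1+2/N}.
\]
(The weight $s^{2/N}$ also occurs in a monotone quantity of \cite{Luo}.) Since $2/N\le\delta$, the values of $\Psi$ lie in an interval of length $5\delta r$. The subtracted sum has derivative $\sum_is_i\gamma'(s_i)\dot s_i=\langle D\gamma(K)[\dot K],K\rangle$. Thus \eqref{eq:M}, \eqref{eq:aij} and \eqref{eq:DK} give
\[
\dot\Psi=\sum_{i,j}\Big[(s_i+s_j)(G^+_{ij})^2+\frac{s_i-s_j}{x_i-x_j}(\gamma_i+\gamma_j)(G^-_{ij})^2\Big]+\sum_i\gamma_i\wt s_in_i^2 .
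\]
Let $s_i\ge s_j$. Convexity of $x\mapsto x^{N/2}$ gives $\frac{s_i-s_j}{x_i-x_j}\ge\frac N2s_j$, and we have $\gamma_i+\gamma_j\ge x_i-x_j+2\delta$. The coefficient of $(G^-_{ij})^2$ is therefore at least $s_i-s_j+N\delta s_j\ge s_i+s_j$. Using also $s_i\ge(1-\delta)\wt s_i$, we obtain
\[
\dot\Psi\ge\sum_i\wt s_i\big((1-\delta)g_i^2+\delta n_i^2\big)\ge2\sqrt{\delta(1-\delta)}\sum_i\wt s_ig_in_i .
\]
Since $\delta\le1/121$, it follows that
\[
\mathcal I\le\frac{5r}2\sqrt{\frac\delta{1-\delta}}=\frac{5\mu^2}{22\sqrt{1-\delta}}<\frac{\mu^2}4 .
\]
This contradicts the lower bound. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\paragraph{Step 1: The remaining neuron is generic.} Let $\mathcal Z$ be the set of pairs of subspaces that contain the $r-1$ leading left and right singular vectors of $Z$. It is a product of two projective spaces, parametrized by the lines through $\ol u$ and $\ol v$. It has positive dimension by \eqref{eq:generic}.

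Let $r\ge2$, and let $U_Z$ hold the $r-1$ leading left singular vectors. By Ky Fan's principle, $2f_{r-1}$ is at most the maximum of $\|U'^\top Z\|_F^2$ over the $(r-1)$-frames $U'$ in the range of $U$. Hence
\[
2f_{r-1}\le\sum_{i<r}\sigma_i^2-(\sigma_{r-1}^2-\sigma_r^2)\|(\Id-UU^\top)U_Z\|_F^2,
\]
and the same holds for $V$. So $\mathcal Z$ is a compact manifold of equilibria of the slow flow, with a negative definite Hessian in the normal directions. Near such a manifold, the map that sends a point to the limit of its trajectory is smooth \cite{Fen}. This map is the identity on $\mathcal Z$, so it is a submersion nearby. Consequently, the points attracted to a null subset of $\mathcal Z$ form a null set. For $r=1$ the slow flow is stationary, and this conclusion is immediate.

Let $u_*,v_*$ be the $r$-th singular vectors of $Z$. The equation $(\ol u^\top u_*)^2=(\ol v^\top v_*)^2$ defines a null subset of $\mathcal Z$. For almost every $W_0$, the vector $\xi(0)$ therefore has a nonzero component along $(u_*,v_*)$, the top eigenvector of $\wh{Z'}$. The function $\ell(\tau):=\log\|\xi(\tau)\|_2$ is then strictly convex, with
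\[
\ell(0)=0,\qquad\ell'(0)=-\mu,\qquad\ell'(\infty)=\sigma_r .
\]
It attains its minimum $-\kappa$ at a unique $\tau_*\in(0,\infty)$.

\paragraph{Step 2: The learned components settle.} Write $W=W^\flat+suv^\top$ with $W^\flat:=W_{[r-1]}$ and $s:=s_r$. Put
\[
p:=\|W^\flat-Z_{[r-1]}\|_F,\qquad\rho:=u^\top Zv,\qquad w:=(u,v)/\sqrt2 .
\]
Fix a small $\vartheta>0$. Constants below do not depend on $\vartheta$. By Lemmas~\ref{lem:slow} and~\ref{lem:track} and by \eqref{eq:apriori}, there is a time $T$ such that, for all large $N$,
\begin{equation}\label{eq:start}
p(T)\le\vartheta,\qquad N^{-2}\le s(T)\le\vartheta,\qquad\|w(T)-\xi(0)\|_2\le\vartheta .
\end{equation}
Here we choose the common sign of $u$ and $v$ suitably. Their relative sign is the right one because $\det K>0>\det M$ at time $T$. If $r=1$, then $p\equiv0$ and \eqref{eq:w} below holds without an error term. Until that equation, we assume that $r\ge2$.

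Consider the times $t\ge T$ up to which $p$ stays below a small constant and $s\le\frac12(\sigma_{r-1}+\sigma_r)$. For these times, $s_{r-1}-s\ge c$. By \eqref{eq:DK}, $\dot W^\flat$ is obtained from $\dot W$, in the singular bases, as follows. Entries with both indices at least $r$ are deleted. For each pair $(i,r)$ with $i<r$, the symmetric and skew parts are multiplied by $s_i/(s_i-s)$ and $s_i/(s_i+s)$, respectively. All other entries are unchanged.

These multipliers are at least $\frac12$, and $Z-W$ agrees with $Z-W^\flat$ on the retained entries. So $L(W^\flat)$ decreases at a rate of at least $c$ times its squared gradient on the rank-$(r-1)$ manifold. By \eqref{eq:hess},
\begin{equation}\label{eq:p}
p(t)\le C\vartheta e^{-c(t-T)}.
\end{equation}
Since $W^\flat v=0$ and $u^\top W^\flat=0$, both $Z_{[r-1]}v$ and $Z_{[r-1]}^\top u$ have norm at most $p$. In particular, $|\rho|\le\sigma_r+p$. By \eqref{eq:sdot} and \eqref{eq:p}, neither restriction on $t$ is ever violated when $\vartheta$ is small. Hence \eqref{eq:p} holds for all $t\ge T$.

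\paragraph{Step 3: The last neuron decouples.} The coupling between $W^\flat$ and $(u,v)$ has coefficients that grow with $N$, so \eqref{eq:p} alone does not control it. Work in the singular bases of $K$. Let $\chi$ be $G$ with its $(r,r)$ entry set to zero, and put
\[
K^\flat:=K_{[r-1]},\qquad\omega:=a_{r-1,r},\qquad\mathcal F:=\|M-K^\flat\|_F^2-\sigma_r(M)^2 .
\]
The gradient of $L$ on the rank-$(r-1)$ manifold is $O(p)$ at $W^\flat$. Hence $\chi=O(p)$, and all entries of $E$, $F$ and $\dot M$ other than $(r,r)$ are $O(p)$.

We have $M=\diag(s_1,\dots,s_{r-1},\rho)+\chi$ with $s_{r-1}-|\rho|\ge c$. By \eqref{eq:hess}, the quantities $\sqrt{\mathcal F}$, $\|M_{[r-1]}-K^\flat\|_F$ and $\|\chi\|_F$ are therefore comparable. Moreover, the $(r,r)$ entry of $M_{[r-1]}-K^\flat$ is $O(\|\chi\|_F^2)$, because both matrices have rank $r-1$.

The gradient of $\mathcal F$ with respect to $M$ is $2(M_{[r-1]}-K^\flat)$. The motion of $M$ thus contributes $O(p\|\chi\|_F)$ to $\dot{\mathcal F}$. For $(i,j)\ne(r,r)$ we have $a_{ij}\ge\omega$. With the multipliers of Step 2, the motion of $K^\flat$ contributes at most $-\omega\|\chi\|_F^2$. Therefore
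\[
\dot{\mathcal F}\le-\omega\|\chi\|_F^2+Cp\|\chi\|_F .
\]
Divide by $2\sqrt{\mathcal F+\iota}$, integrate, and let $\iota\downarrow0$. With \eqref{eq:p}, this gives
\begin{equation}\label{eq:small}
\int_T^\infty\big(p+\omega\|\chi\|_F\big)\,dt\le C\vartheta .
\end{equation}

For $i<r$, we have $a_{ir}\le b^2/(x_{r-1}-x_r)\le C\omega$. Since $s_{r-1}-s\ge c$, the last singular vectors of $K$ move at speed $O(\omega\|\chi\|_F)$. Adding the motion \eqref{eq:frames} of the frames, we find
\begin{equation}\label{eq:w}
\dot w=\wt s_r\big(\wh{Z'}w-\langle w,\wh{Z'}w\rangle w\big)+O\big(p+\omega\|\chi\|_F\big).
\end{equation}
Without the error term, this is the one-neuron equation of \cite{Eft} with target $Z'$.

\paragraph{Step 4: The time to recover.} Let $\tau:=\int_T^t\wt s_r$. By \eqref{eq:apriori}, $\tau$ ranges over $[0,\infty)$. In this time variable, $\xi/\|\xi\|_2$ solves \eqref{eq:w} without the error term. Fix $\tau_1>0$, and allow constants to depend on it. Gr\"onwall's inequality, \eqref{eq:start} and \eqref{eq:small} give $\rho=\ell'(\tau)+O(\vartheta)$ on $[0,\tau_1]$.

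By \eqref{eq:sdot}, the function $y:=1/s$ solves the linear equation $dy/d\tau=N(1-\rho y)$. Thus
\begin{equation}\label{eq:y}
y(\tau)=y(0)\,e^{-N\int_0^\tau\rho}+N\int_0^\tau e^{-N\int_{\tau'}^\tau\rho}\,d\tau' .
\end{equation}
By convexity, $\ell(\tau')\le\max(0,\ell(\tau))$ for $\tau'\le\tau$. Since $1\le y(0)\le N^2$, for large $N$ and $\tau\le\tau_1$ we obtain
\begin{equation}\label{eq:ybounds}
-\ell(\tau)-C\vartheta\le\tfrac1N\log y(\tau)\le\max(0,-\ell(\tau))+C\vartheta .
\end{equation}
The original time and the loss are given by
\[
t(\tau_1)=T+\int_0^{\tau_1}y^{1-2/N}d\tau,\qquad L(W)=L(W^\flat)-s\rho+\tfrac12s^2 .
\]

For the lower bound, take $\tau_1<\tau_*$. If $\vartheta$ is small, then $\rho(\tau_1)<0$. At that time $L(W)\ge L(W^\flat)\ge L_*+\sigma_r^2/2$, so $T_N(\epsilon)\ge t(\tau_1)$. By \eqref{eq:ybounds},
\[
\liminf_{N\to\infty}\tfrac1N\log T_N(\epsilon)\ge-\ell(\tau_1)-C\vartheta .
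\]
Letting $\vartheta\to0$ and then $\tau_1\to\tau_*$ gives the lower bound $\kappa$.

For the upper bound, fix a small $\epsilon'>0$. Take $\tau_1$ so large that $\ell\ge0$ and $\ell'\ge\sigma_r-\epsilon'$ on $[\tau_1-1,\tau_1]$. If $\vartheta$ is small, then $|\rho-\sigma_r|\le2\epsilon'$ on this interval, and $y(\tau_1-1)\le e^{N\sigma_r/4}$ by \eqref{eq:ybounds}. Formula \eqref{eq:y}, restarted at $\tau_1-1$, gives $|s(\tau_1)-\sigma_r|\le3\epsilon'$ for large $N$. By \eqref{eq:p}, the loss at $\tau_1$ is then at most $L_*+\epsilon$, provided that $\epsilon'$ and $\vartheta$ are small. So $T_N(\epsilon)\le t(\tau_1)$, and \eqref{eq:ybounds} yields
\[
\limsup_{N\to\infty}\tfrac1N\log T_N(\epsilon)\le\kappa+C\vartheta .
\]
Letting $\vartheta\to0$ completes the proof of the limit.

\paragraph{Step 5: The value of $\kappa$.} Since $\|Z'\|=\sigma_r$, we have $\ell''\le2(\sigma_r^2-\ell'^2)$. Hence $\ell+\frac14\log(\sigma_r^2-\ell'^2)$ is nonincreasing on $[0,\tau_*]$. Comparing its values at the endpoints gives $\kappa\ge-\frac14\log(1-\mu^2/\sigma_r^2)$.

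Finally, let $r=d_y$; the case $r=d_x$ is symmetric. Then $Z'=\sigma_ru_*v_*^\top$, and we may take $\ol u=u_*$, so that $\ol v^\top v_*=-\mu/\sigma_r$. The two halves of $\xi$ have equal norms at all times. Computing the first half gives
\[
\|\xi(\tau)\|_2=\cosh(\sigma_r\tau)-\frac\mu{\sigma_r}\sinh(\sigma_r\tau),
\]
whose minimum is $\sqrt{1-\mu^2/\sigma_r^2}$. \qed

\end{document}
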